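\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\tilde}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Non-Stochastic Multi-Player Bandits With Collision Information: \\
A Short Proof of the $\sqrt{T}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two cooperating players who face the same adversarial $K$-armed bandit for $T$ rounds. They share no randomness, and they interact only through collisions, which cost the maximal loss and are observed by both. Bubeck, Li, Peres and Sellke proved that regret $O(K^2\sqrt{T\log(K)\log(T)})$ is achievable. We give a short, self-contained proof of their theorem, with the better bound $O(\sqrt{T(K+\log T)\log K})$. The strategy is explicit, one of the players is deterministic, and the analysis consists of two second-moment calculations. The same argument covers any number of players.
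\end{abstract}

\section{Introduction}
We study the adversarial bandit problem of \citet{ACFS02} when $m$ arms out of $K$ are pulled in each of $T$ rounds. In the {\em centralized} version one agent picks the $m$ arms, sees their losses, and is compared with the best fixed set of $m$ arms. For $K\geq 2m$ and large $T$ the best possible regret is of order $\sqrt{mKT}$ \citep{ABL14}.

In the {\em decentralized} version each pull is made by a separate player, who sees only her own loss, and players who land on the same arm all pay the maximal loss. We refer to \citet{BP24} for the history of this model. When collisions are observed, \citet{ALK20} obtained regret of order $T^{2/3}$ by letting a coordinator run exponential weights on blocks of rounds. \citet[Theorem 1]{BLPS20} then reached the optimal exponent for two players, with the bound
\begin{equation}\label{eq:old}
O\big(K^2\sqrt{T\log(K)\log(T)}\big)\,.
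\end{equation}
Recently \citet{Gan26a} obtained $O(m^{3/2}\sqrt{KT}\log^2(KmT))$ for $m$ players, even when collisions are not observed. These are the only two proofs of a $\sqrt T$-type bound that we know of. In both, all players but one follow a version of the ``shrinking dartboard'' of \citet{GVW10}: they rarely move, and yet their arms have the exponential weights law in every single round. Maintaining this property under bandit feedback takes a good deal of machinery, which we recall in Section~\ref{sec:two}.

In this paper we prove \eqref{eq:old} without that property. We return to exponential weights on fixed blocks. The cost of blocking is a variance term, and the players can earn this term back by changing arms once inside a block, at a moment triggered by an observed loss. This way of cancelling the cost of blocking is due to \citet{Gan26b}, who introduced it under the name {\em detour} to determine the logarithmic factor in the $T^{2/3}$ rate for a single player with switching costs. Our contribution is to show that with a second player it gives $\sqrt T$ regret almost at once. The proofs below use no outside results.

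\section{Model and main results}
Two players, Alice and Bob, know $K\geq2$ and $T\geq 2$ and have independent sources of randomness. An oblivious adversary fixes $\ell_1,\dots,\ell_T:[K]\to[0,1]$ before the game. In round $t$ Alice picks an arm $A_t$ and Bob picks an arm $B_t$. If $A_t\neq B_t$ they pay $\ell_t(A_t)$ and $\ell_t(B_t)$ respectively, and otherwise each pays $1$. Each player observes her or his own payment and whether $A_t=B_t$, and nothing else. With $C_t$ the sum of the two payments, the regret is
\[
R_T=\E\sum_{t=1}^T C_t-\min_{i\neq j}\sum_{t=1}^T\big(\ell_t(i)+\ell_t(j)\big)\,.
\]

\subsection{Two players}\label{sec:two}
\begin{theorem}\label{thm:two}
With collision information and without shared randomness, two players can guarantee
\[
R_T=O\big(\sqrt{T(K+\log T)\log K}\big)
\]
against every oblivious adversary.
\end{theorem}

Since $K+\log T=O(K\log T)$, this implies \eqref{eq:old} with a factor $K^{3/2}$ to spare. The proof is in Section~\ref{sec:proof}. In outline the strategy is as follows.
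\begin{enumerate}
\item Bob keeps an exponential weights distribution $Q$ on pairs of arms, and freezes it during blocks of $n\approx\sqrt T$ rounds. Before a block he tells Alice where to sit, and where to go if he collides with her.
\item Half of the blocks are used for learning. Alice stays put, and Bob draws a fresh arm in every round. Updating $Q$ only once per block costs about $V/n$, where $V$ is the variance under $Q$ of the total loss of a pair in the block. This cost can be of order $n$.
\item In the other half the players sit on a pair drawn from $Q$. At a random time, with probability equal to Bob's current loss, they move to a fresh pair. This gains about $V/n$, and $V$ drops out.
\end{enumerate}
The distribution $Q$ and the roles of a slow and a fast player are those of \citet{BLPS20}. The coordinator working in blocks follows \citet{ALK20}, and step 3 is a detour that lasts until the end of the block. Three steps common to the proofs of \citet{BLPS20} and \citet{Gan26a} are no longer needed:
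\begin{enumerate}
\item Their lazy sampler is valid only if the loss estimates reveal nothing about the slow arms. They therefore record at most one observation per round, at tuned rates, and must control how far the weights drift in the meantime. Here arms are drawn afresh in every block, so the estimates may depend freely on Alice's arm.
\item Their recording scheme uses shared randomness, which is then removed with a random table and a union bound over all loss sequences. Here Bob tosses all the coins.
\item To bound the variance of the estimates when one weight dominates, they distribute the sampled arms among the players in a non-uniform way. Here the assignment is uniform, and one scalar factor in the update deals with this case, see \eqref{eq:theta}.
\end{enumerate}

\subsection{Many players}
With $m$ labeled players the model is the same: a player who shares her arm pays $1$ and is told of the collision, and regret is measured against the best $m$ distinct arms.

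\begin{theorem}\label{thm:many}
Let $2\leq m\leq K$. With collision information and without shared randomness, $m$ players can guarantee $R_T=O\big(m\sqrt{T(K+m^3\log(KT))\log K}\big)$ against every oblivious adversary.
\end{theorem}

We prove this in Section~\ref{sec:many}. Whether the dependence on $m$ can be polynomial was asked by \citet{BLPS20} and first answered by \citet{Gan26a}. The latter bound holds under weaker feedback, and ours is the smaller of the two when $K\geq m^2$.

\subsection{Open problems}
\begin{enumerate}
\item The term $\log T$ in Theorem~\ref{thm:two} is the length of the one number that Alice reports after each block. Can two players attain the centralized rate $O(\sqrt{KT})$?
\item What is the right power of $m$ in Theorem~\ref{thm:many}?
\end{enumerate}

\section{Proof of Theorem \ref{thm:two}}\label{sec:proof}

\subsection{Notation}
Bob keeps a probability vector $w$ on $[K]$ with positive entries, initially uniform. It defines a distribution on ordered pairs of distinct arms,
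\[
Q(i,j)=\frac{w_iw_j}{Z}\,,\qquad Z=1-\sum_{k}w_k^2\,.
\]
Both marginals of $Q$ equal $p(i)=w_i(1-w_i)/Z$. Given that the first coordinate is $a$, the second has law $Q(i|a)=w_i/(1-w_a)$ on $i\neq a$. We set $\theta_a=Z/(1-w_a)$, and note that
\begin{equation}\label{eq:theta}
\sum_a p(a)\theta_a=\sum_a w_a=1\,,\qquad
\theta_a\leq\frac{1-w_a^2}{1-w_a}\leq2\,,\qquad
\frac{\theta_a\,p(i)}{Q(i|a)}=1-w_i\leq1\,.
\end{equation}
The factor $\theta_a$ will multiply the learning rate when Alice is on arm $a$. To see its purpose, suppose that $w_1$ is close to $1$. If $a\neq1$ then a draw from $Q(\cdot|a)$ is nearly always arm $1$, and Bob learns little about the other arms. Such blocks get $\theta_a\approx0$, and the blocks with $a=1$ make up for them with $\theta_1\approx2$.

\subsection{The strategy}
The players round every observed loss up to a multiple of $1/T$. The true regret exceeds the regret for the rounded losses by at most $2$, so from now on we take all losses to be multiples of $1/T$.

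As usual \citep{BP19}, one bit can be sent in one round agreed in advance: the listener plays arm $1$, and the speaker plays arm $1$ or arm $2$. Let $d=\lceil2\log_2(KT)\rceil$, so that $d$ bits can encode either two arms or a multiple of $1/T$ in $[0,T]$. We cut time into {\em epochs}. An epoch consists of $d$ rounds in which Bob speaks, a {\em block} of $n$ rounds, and $d$ rounds in which Alice speaks. Fewer than $n+2d$ rounds remain after the last complete epoch, and they are played arbitrarily. The integer $n$ is chosen at the end, and $\eta=1/(16n)$. Every epoch follows Algorithm~\ref{alg:main}, in which the rounds of the block are numbered $1,\dots,n$.

\begin{algorithm}[ht]
\caption{One epoch}\label{alg:main}
\begin{enumerate}
\item Bob draws $S=(a,b)$ and $S'=(a',b')$ independently from $Q$, and sends $a,a'$ to Alice.
\item In the block Alice plays $a$ up to and including her first collision, and $a'$ afterwards. After the block she sends Bob the total loss that she observed in it.
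\item Bob chooses how to play the block by tossing a fair coin.

{\bf Resampling block.} He draws $\tau$ uniformly from $[n]$, plays $b$ in rounds $1,\dots,\tau$, and then draws $\xi\sim\mathrm{Ber}(\ell_\tau(b))$. If $\xi=1$ and $\tau<n$, he plays $a$ in round $\tau+1$ and $b'$ in the rest of the block. Otherwise he stays on $b$. The vector $w$ is unchanged.

{\bf Learning block.} He plays independent draws $B_1,\dots,B_n$ from $Q(\cdot|a)$, so that no collision occurs. From Alice's message and his own observations he forms
\[
\tilde L(a)=\sum_{t=1}^n\ell_t(a)\,,\qquad
\tilde L(i)=\sum_{t=1}^n\frac{\ell_t(i)\ind\{B_t=i\}}{Q(i|a)}\quad\text{for }i\neq a\,.
\]
He multiplies each $w_i$ by $\exp(-\eta\theta_a\tilde L(i))$ and renormalizes.
\end{enumerate}
\end{algorithm}

\subsection{Analysis of one block}
Fix an epoch and condition on everything before it. Then $w$ is fixed. So are the losses $\ell_1,\dots,\ell_n$ of the block, since the adversary is oblivious and the schedule is deterministic. For a pair $s=(i,j)$ let
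\[
f_t(s)=\ell_t(i)+\ell_t(j)\,,\qquad F(s)=\sum_{t=1}^nf_t(s)\,,
\]
and let $\mu$ and $V$ be the mean and the variance of $F$ under $Q$. The first lemma is the covariance calculation of \citet[Section 3.1]{Gan26b}, carried out for pairs.

\begin{lemma}\label{lem:resample}
In a resampling block the expected total loss of the players is at most $\mu-\frac{V}{4n}+3$.
\end{lemma}

\begin{proof}
The players occupy $S$, except that when $\xi=1$ they collide in round $\tau+1$ and then occupy $S'$. Their total loss is therefore at most
\[
F(S)+\xi\sum_{t>\tau}\big(f_t(S')-f_t(S)\big)+2\,.
\]
Since $S'$ is an independent copy of $S=(a,b)$,
\[
\E\big[\xi\,(f_t(S')-f_t(S))\,\big|\,\tau=u\big]
=-\Cov\big(\ell_u(b),f_t(S)\big)
=-\tfrac12\Cov\big(f_u(S),f_t(S)\big)\,.
\]
The second equality holds because exchanging $a$ and $b$ preserves both $Q$ and $f_t$. Hence the expected loss is at most
\[
\mu-\frac1{2n}\sum_{u<t}\Cov\big(f_u(S),f_t(S)\big)+2
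=\mu-\frac1{4n}\Big(V-\sum_{t=1}^n\Var f_t(S)\Big)+2\,.
\]
Finally $\Var f_t(S)\leq1$, because $f_t$ takes values in $[0,2]$.
\end{proof}

Let $s^*$ be a best pair for the whole game. Let $\Phi=-\log Q(s^*)$, and let $\Phi^+$ be the same quantity at the end of the epoch.

\begin{lemma}\label{lem:learn}
In a learning block the expected total loss of the players is $\mu$, and
\[
\E[\Phi^+-\Phi]\leq\eta\big(F(s^*)-\mu\big)+2\eta^2(V+nK)\,.
\]
\end{lemma}

\begin{proof}
The first claim holds because $(a,B_t)$ has law $Q$ for every $t$. For the second, condition on $a$, and write $\theta=\theta_a$ and $\tilde F(i,j)=\tilde L(i)+\tilde L(j)$. The variable $\tilde F(i,j)$ has mean $F(i,j)$. Up to an additive constant it is the sum of the $n$ independent terms $\ind\{B_t\in\{i,j\}\}\,\ell_t(B_t)/Q(B_t|a)$, so its variance is at most $n\sum_{k\in\{i,j\}\setminus\{a\}}1/Q(k|a)$. An arm $k$ belongs to a pair drawn from $Q$ with probability $2p(k)$. The third part of \eqref{eq:theta} thus gives
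\begin{equation}\label{eq:second}
\sum_sQ(s)\,\E\big[(\tilde F(s)-\mu)^2\,\big|\,a\big]
\leq V+n\sum_{k\neq a}\frac{2p(k)}{Q(k|a)}
\leq V+\frac{2nK}{\theta}\,.
\end{equation}
The updated distribution on pairs is proportional to $Q(s)e^{-\eta\theta(\tilde F(s)-\mu)}$. As $\tilde F\geq0$, the exponent is at most $\eta\theta\mu\leq4\eta n\leq1$. Using $e^x\leq1+x+x^2$ for $x\leq1$, and $\log y\leq y-1$, we get
\begin{align*}
\Phi^+-\Phi
&=\eta\theta\big(\tilde F(s^*)-\mu\big)+\log\sum_sQ(s)e^{-\eta\theta(\tilde F(s)-\mu)}\\
&\leq\eta\theta\Big(\tilde F(s^*)-\sum_sQ(s)\tilde F(s)\Big)+\eta^2\theta^2\sum_sQ(s)\big(\tilde F(s)-\mu\big)^2\,.
\end{align*}
By \eqref{eq:second} and $\theta\leq2$,
\[
\E[\Phi^+-\Phi\,|\,a]\leq\theta_a\Big(\eta\big(F(s^*)-\mu\big)+2\eta^2(V+nK)\Big)\,.
\]
The expression in the outer parentheses does not depend on $a$, and $\E\,\theta_a=1$ by \eqref{eq:theta}.
\end{proof}

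\subsection{Proof summary}\label{sec:summary}
We now average over Bob's coin. A resampling block leaves $\Phi$ unchanged, so Lemma~\ref{lem:learn} with $\eta=1/(16n)$ gives
\[
\mu-F(s^*)\leq32n\,\E[\Phi-\Phi^+]+\frac V{8n}+\frac K8\,.
\]
By the two lemmas, the expected loss in the block is at most $\mu-\frac V{8n}+\frac32$. The terms in $V$ cancel, and since $\frac K8+\frac32\leq K$, the expected regret against $s^*$ in the block is at most
\[
32n\,\E[\Phi-\Phi^+]+K\,.
\]
Take expectations and sum over the at most $T/n$ epochs. The potential telescopes, it is nonnegative, and it starts below $2\log K$. Charging $2$ for every round outside the blocks, and $2$ for the rounding, we obtain
\[
R_T\leq64\,n\log K+\frac Tn(K+4d)+2(n+2d)+2\,.
\]
Choose $n=\lceil\sqrt{T(K+d)/\log K}\rceil$. If $T\geq d$ then every term is $O(\sqrt{T(K+d)\log K})$, and if $T<d$ then so is the trivial bound $R_T\leq2T$. As $K+d=O(K+\log T)$, Theorem~\ref{thm:two} follows. \qed

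\section{Extension to many players}\label{sec:many}
Bob now directs $m-1$ followers, each of whom behaves like Alice.

\subsection{Algorithm description}
Losses are rounded as before, at a cost of at most $m$. During communication the players sit on the arms $1,\dots,m$ according to their labels, and a speaker sends a bit by moving or not moving to the listener's arm. Bob exchanges messages with the followers one at a time, which takes $2(m-1)d$ rounds per epoch.

Let $Q$ be the distribution on ordered $m$-tuples of distinct arms that is proportional to the product of the weights. Bob draws $S=(a_1,\dots,a_{m-1},b)$ and $S'=(a_1',\dots,a_{m-1}',b')$ independently from $Q$. Follower $k$ receives $a_k,a_k'$ and runs step 2 of Algorithm~\ref{alg:main} with these arms. Write
\[
U=\{a_1,\dots,a_{m-1}\}\,,\qquad W_U=\sum_{i\notin U}w_i\,,\qquad
\sigma_r=\sum_{I\subseteq[K],\,|I|=r}\ \prod_{i\in I}w_i\,.
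\]
Given $U$, the arm $b$ has law $Q(i|U)=w_i/W_U$ on $i\notin U$. We set
\[
\theta_U=\frac{m\,\sigma_m}{\sigma_{m-1}W_U}\,,\qquad\eta=\frac1{4m^2n}\,.
\]
In a learning block Bob uses $Q(\cdot|U)$ and $\theta_U$ in place of $Q(\cdot|a)$ and $\theta_a$, and for $i\in U$ he takes $\tilde L(i)$ to be the reported total. In a resampling block with $\xi=1$ he plays $a_1,\dots,a_{m-1}$ in rounds $\tau+1,\dots,\tau+m-1$ and $b'$ afterwards, stopping when the block ends. Follower $k$ then meets her first collision in one of the rounds $\tau+1,\dots,\tau+k$, unless the block ends first. So the players occupy $S'$ in all rounds of the block from $\tau+m$ on.

\subsection{Proof of Theorem \ref{thm:many}}
A given set $U$ has probability $W_U\prod_{i\in U}w_i/(m\sigma_m)$, and an arm $i$ belongs to $S$ with probability $x_i\leq w_i\sigma_{m-1}/\sigma_m$. Moreover $\sigma_m\leq\sigma_{m-1}W_U$, because every set of $m$ arms has an element outside $U$. These three facts give the analogue of \eqref{eq:theta}:
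\[
\E\,\theta_U=1\,,\qquad\theta_U\leq m\,,\qquad\frac{\theta_U\,x_i}{Q(i|U)}\leq m\quad\text{for }i\notin U\,.
\]
Let $f_t(s)\in[0,m]$ be the sum of $\ell_t$ over the tuple $s$, and define $F,\mu,V,s^*,\Phi$ as before.

In the proof of Lemma~\ref{lem:resample}, symmetry now gives the factor $1/m$ in place of $1/2$. The move from $S$ to $S'$ costs at most $m(m-1)$, and $\Var f_t(S)\leq m^2/4$. So the expected loss in a resampling block is at most
\[
\mu-\frac{V-nm^2/4}{2mn}+m(m-1)\leq\mu-\frac V{2mn}+m^2\,.
\]
In the proof of Lemma~\ref{lem:learn} we condition on $U$. The bound \eqref{eq:second} becomes $V+n\sum_{k\notin U}x_k/Q(k|U)\leq V+mnK/\theta_U$, and the exponent is at most $\eta m^2n\leq1$. So a learning block has expected loss $\mu$ and satisfies
\[
\E[\Phi^+-\Phi]\leq\eta\big(F(s^*)-\mu\big)+m\eta^2(V+nK)\,.
\]
Average over the coin as in Section~\ref{sec:summary}. The terms $\pm V/(4mn)$ cancel, and the expected regret in a block is at most $8m^2n\,\E[\Phi-\Phi^+]+\frac K{4m}+\frac{m^2}2$. The potential starts below $m\log K$, and a round outside the blocks costs at most $m$. With $D=K+m^3d$ we get
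\[
R_T\leq8m^3n\log K+\frac{3DT}{mn}+m(n+2md)+m\,.
\]
If $T<D$ then $R_T\leq mT\leq m\sqrt{TD}$. Otherwise $m^{-2}\sqrt{TD/\log K}\geq1$, and taking $n$ to be the ceiling of this number makes every term $O(m\sqrt{TD\log K})$. \qed

\end{document}
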